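# When Is the Local Linear Expectile Estimator Coherent? An Exact Critical Level for Spatio-Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Expectiles of level $p\ge 1/2$ are coherent risk measures. We ask whether the local linear estimator of a conditional expectile, viewed as a function of the observed responses, is coherent too. For every nondegenerate design we find a critical level $p^*$ such that, for $1/2<p<1$, the estimator is coherent if and only if $p\le p^*$. For polynomially mixing functional fields, under conditions on the bandwidth and the local design, we determine the almost complete limit of $p^*$. Above this limit, monotonicity, subadditivity and the ordering of levels each fail for some responses. The limit is at most $5/6$ for a nonincreasing kernel and a semi-metric built on finitely many scores with a continuous positive density. It is $1/2$ for infinite-dimensional Gaussian curves that are localized in norm by a nonincreasing log-concave kernel and fitted on principal scores. For one regressor with a regular symmetric limiting design, the worst violation of monotonicity in large samples grows like $(1-p)^{-1/3}$, with an explicit constant.

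**Keywords:** functional data; local linear estimation; expectile regression; coherent risk estimator; crossing; complete convergence

## 1. Introduction

A spatial risk, such as the load on hospitals during an epidemic, is often assessed conditionally on a curve observed at the same site. The expectiles of Newey and Powell [1] are attractive for this purpose. At levels $p\ge1/2$ they are coherent in the sense of [2], as shown in [3], and they are the only law-invariant coherent risk measures that are elicitable [4].

Local linear estimation of conditional expectiles goes back to [5]. For functional covariates, local linear regression was developed in [6] and kernel expectile regression in [7]. Laksaci et al. [8] combined the two for mixing random fields and obtained an almost complete convergence rate. They prefer their estimator to its quantile counterpart partly because expectiles are coherent, and they score it at level $0.95$ on COVID-19 data. The number that an analyst reports, however, is the estimate. We therefore ask: *is the local linear estimate itself a coherent function of the responses?*

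The closest earlier work is that of Aichele et al. [9], who defined coherent risk estimators for samples without covariates. They characterized these estimators and showed that the coherence of a risk measure need not pass to its estimators. In regression, local linear weights are known to be negative for some designs, which motivated the adjusted estimator of [10]. Regression quantiles never cross at the mean of the covariates [11]. Expectile curves can cross, and [12,13] propose ways to prevent this. We know of no earlier criterion for the coherence of a regression expectile.

We give a necessary and sufficient criterion in finite samples. It shows that coherence can be lost even at the center of a symmetric design, where all ordinary local linear weights are positive. We then compute the limiting critical level for spatial data. With one score it is $5/6$ for the uniform kernel and $23/30$ for the quadratic kernel, and it decreases as scores are added. When the locating function is asymptotically the distance, as assumed in [8], and small ball probabilities vary regularly with positive index, the limit is $1/2$.

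Section 2 defines the estimator and the critical level. Section 3 lists the hypotheses, Section 4 states the results, and Section 5 gives numerical values and an exact example. Section 6 concludes. The proofs are in Appendix A.

## 2. Methodology

### 2.1. The Spatio-Functional Structure

Let $(X_i)_{i\in\mathbb Z^N}$ be identically distributed curves in a semi-metric space $(\mathcal F,Dis)$. They are observed on $\prod_{j\le N}\{1,\dots,n_j\}$, where the ratios $n_j/n_l$ stay bounded. Write $\mathbf n=(n_1,\dots,n_N)$ and $\tilde n=n_1\cdots n_N$.

Fix a curve $x$, a bandwidth $\lambda=\lambda_{\mathbf n}$, and a kernel $\mathcal E:[0,\infty)\to[0,1]$ that vanishes on $(1,\infty)$. Let $\alpha$ be a locating function with values in $\mathbb R^J$; in [8], $J=1$. For a scale $\sigma=\sigma_{\mathbf n}>0$, which does not affect the estimator, put

$$K_i=\mathcal E\big(Dis(x,X_i)/\lambda\big),\qquad k_i=\frac{K_i}{\sum_jK_j},\qquad a_i=\frac{\alpha(X_i,x)}{\sigma},\qquad z_i=(1,a_i).$$

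Sites with $K_i=0$ are discarded. The *design* is the measure $\hat\mu=\sum_ik_i\delta_{a_i}$. It is *nondegenerate* if no affine hyperplane contains all the $a_i$.

### 2.2. The Estimator as a Risk Measure

For $0<p<1$, let $q=1-p$ and

$$\psi_p(t)=pt^+-qt^-=\tfrac12\big(t+(2p-1)|t|\big),\qquad \Phi_p(r)=\sum_ik_i\psi_p(r_i)z_i .$$

We identify an affine function $\ell$ on $\mathbb R^J$ with the vector $(\ell(a_i))_i$. For a nondegenerate design and responses $y=(y_i)$, the local linear asymmetric least squares fit is the unique affine $\ell$ with

$$\Phi_p(y-\ell)=0. \tag{1}$$

The estimator is $T_p(y)=\ell(0)$. Large responses represent large losses.

The map $T_p$ is always positively homogeneous and commutes with the addition of constants. It is therefore *coherent* exactly when it is *monotone* and *subadditive*, that is, when

$$y\le y'\ \Rightarrow\ T_p(y)\le T_p(y'),\qquad T_p(y+y')\le T_p(y)+T_p(y').$$

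As in [9], these properties must hold for all response vectors. The local constant estimator has both for every $p\ge1/2$, since it is the expectile of a weighted sample.

Let $\nu$ be a probability measure on $\mathbb R^J$ with finite second moment that is not carried by a hyperplane. Let $H(\nu)$ be the interior of the convex hull of its support, and set

$$\mathcal C(\nu)=\{t(1,u):t>0,\ u\in H(\nu)\},\qquad F_p(v;\nu)=\int\psi_p(v\cdot u)\,(1,u)\,\nu(du).$$

Call a level $p\in[1/2,1)$ *admissible* for $\nu$ if $F_p(v;\nu)\notin\mathcal C(\nu)$ for every $v\in\mathbb R^J$. The *critical level* $p^*(\nu)$ is the supremum of the admissible levels, or $1/2$ if there are none. For $p'>p$,

$$F_{p'}(v;\nu)=F_p(v;\nu)+(p'-p)\int|v\cdot u|\,(1,u)\,\nu(du), \tag{2}$$

and the last integral lies in the closure of the open convex cone $\mathcal C(\nu)$. Hence a level $p\in(1/2,1)$ is admissible if and only if $p\le p^*(\nu)$.

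## 3. Hypotheses and Notation

A property holds *almost completely* (a.co.) if the probabilities that it fails are summable over $\mathbf n$. A degenerate design counts as a failure. A sequence converges a.co. if, for every $\eta>0$, it is a.co. within $\eta$ of its limit. Put

$$m=\mathbb EK_i,\qquad \mu_{\mathbf n}(B)=m^{-1}\,\mathbb E\big[K_i\mathbf 1\{a_i\in B\}\big].$$

**(C1)** There are $C,\delta>0$ such that, for all disjoint finite sets of sites $A,B$ and all events $E,E'$ determined by the curves on $A$ and on $B$,
$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le C\min(|A|,|B|)\,\mathrm{dist}(A,B)^{-\delta}.$$

**(C2)** The measures $\mu_{\mathbf n}$ converge weakly to a measure $\mu$ that is not carried by a hyperplane, and $\limsup\int e^{c|u|}d\mu_{\mathbf n}<\infty$ for some $c>0$.

**(C3)** For some $\varepsilon>0$ and all large $\tilde n$, $\ \tilde n\,m\ge\tilde n^{3N/\delta+\varepsilon}$.

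**(C4)** The measure $\mu$ charges no hyperplane, and each $\mu_{\mathbf n}$ is carried by the closure of $H(\mu)$.

Conditions (C1) and (C3) are mixing and bandwidth conditions of the kind used in [8]. Conditions (C2) and (C4) describe the local design. Nothing is assumed about the responses.

## 4. Main Results

**Theorem 1.** *Let the design be nondegenerate, let $p^*=p^*(\hat\mu)$, and let $1/2<p<1$. The following are equivalent:*

1. *$T_p$ is coherent;*
2. *$T_p$ is monotone;*
3. *$T_p(y)\le\max_iy_i$ for every $y$;*
4. *$p\le p^*$.*

*If $p^*>1/2$ and $0<p_1\le p_2<1$, then $T_{p_1}\le T_{p_2}$ whenever $[p_1,p_2]$ meets $[1-p^*,p^*]$.*

*Suppose also that every vertex of the convex hull of the design carries at least two observations. Then 1–4 are equivalent to the subadditivity of $T_p$ alone. For any fixed $p'\in(p,1)$, they are also equivalent to $T_p\le T_{p'}$.*

The last part needs some restriction on the design. With only $J+1$ observations, $T_p$ is linear and does not depend on $p$.

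**Proposition 1.** *(a) Let $J=1$ and $a_-=\min a_i<0<\max a_i=a_+$. Then $2p^*(\hat\mu)-1$ is the positive part of*

$$\min\left\{\frac{\sum k_ia_i(a_i-a_+)}{\sum k_i|a_i|(a_+-a_i)},\ \frac{\sum k_ia_i(a_i-a_-)}{\sum k_i|a_i|(a_i-a_-)}\right\}.$$

*(b) Let $\nu$ be rotation invariant. If $H(\nu)$ is the open unit ball, then*

$$2p^*(\nu)-1=\frac{\int u_1^2\,d\nu}{\int|u_1|\,d\nu}.$$

*If $H(\nu)=\mathbb R^J$, then $p^*(\nu)=1/2$.*

**Remark 1.** With equal weights, these results concern ordinary linear expectile regression. Shifting the origin in (a) shows that, for $p>1/2$, the fitted value at $t\in(a_-,a_+)$ is coherent exactly when $e^-\le t\le e^+$. Here $e^-$ is the $p$-expectile of the $a_i$ under the weights $k_i(a_+-a_i)$, and $e^+$ is their $(1-p)$-expectile under the weights $k_i(a_i-a_-)$.

For random fields, the three properties break down at the same level without any replication.

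**Theorem 2.** *Assume (C1)–(C3).*

*(a) Let $p^*(\mu)<p<p'<1$. Almost completely, $T_p$ is not monotone, $T_p$ is not subadditive, and $T_p(y)>T_{p'}(y)$ for some $y$.*

*(b) Assume also (C4), and let $1/2<p<p^*(\mu)$. Almost completely, $T_p$ is coherent and $T_p\le T_{p'}$ for all $p'\in(p,1)$.*

*Consequently $p^*(\hat\mu)\to p^*(\mu)$ a.co. if (C4) holds or if $p^*(\mu)=1/2$.*

We next compute the limit in three settings. Let $W_D=\int_0^{\pi/2}\sin^D\theta\,d\theta$.

**Theorem 3.** *Assume (C1) and (C3), with $\lambda\to0$ and $\mathcal E>0$ on $(0,1)$. In each case below, (C2) holds for a suitable $\sigma$, and $p^*(\hat\mu)\to p^*(\mu)$ a.co.*

*(a) (Finitely many scores.) Let $Dis$ be the Euclidean distance between $D$ fixed scores of the curves, and let $\alpha$ consist of the first $J\le D$ score differences. Suppose that the scores have a density that is continuous and positive at the scores of $x$. Then (C4) holds and*

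$$2p^*(\mu)-1=W_D\,\frac{\int_0^1r^{D+1}\mathcal E(r)\,dr}{\int_0^1r^{D}\mathcal E(r)\,dr}. \tag{3}$$

*If $\mathcal E$ is nonincreasing, then $p^*(\mu)\le(1+W_{D+2})/2\le5/6$.*

*(b) (The distance as locating function.) Let $J=1$, let $\mathcal E$ be nonincreasing, and let $\alpha(\cdot,x)=Dis(x,\cdot)+o(\lambda)$ uniformly on the ball of radius $\lambda$ around $x$. Suppose that $\mathbb P(Dis(x,X_i)\le t)$ varies regularly at $0$ with index $\tau\in(0,\infty)$. Then $p^*(\mu)=1/2$.*

*(c) (Gaussian curves.) Let $X_i$ be Gaussian with injective covariance in an infinite-dimensional separable Hilbert space, and let $Dis$ be the norm distance. Let $\alpha$ consist of the first $J$ coordinates of $X_i-x$ in an eigenbasis of the covariance. If $\mathcal E$ is nonincreasing and log-concave, then $p^*(\mu)=1/2$ for every $x$.*

Finally, we measure how far monotonicity can fail. The quantity

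$$\Delta_p=\sup\{T_p(y)-T_p(y+h):\ y\text{ arbitrary},\ 0\le h_i\le1\}$$

is the largest fall in the estimate that can be caused by raising each response by at most one unit.

**Theorem 4.** *Assume (C1)–(C4) with $J=1$. Let $\mu$ have an even density $f$ that is continuous on $[-1,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$. Put $m_2=\int u^2f(u)\,du$ and*

$$c_f=\frac12\max_{0\le c\le1}\ c\left(\frac{f(c)}{3(m_2+c^2)}\right)^{1/3}.$$

*For every $\eta>0$ and every fixed $p$ close enough to $1$, almost completely,*

$$\big|(1-p)^{1/3}\Delta_p-c_f\big|\le\eta .$$

*For the uniform density, $c_f=1/4$.*

The theorems rest on the following lemmas. For a finite design, the closure of $\mathcal C(\hat\mu)$ is $\bar{\mathcal C}=\{\sum c_iz_i:c_i\ge0\}$.

**Lemma 1.** *A level $p\in[1/2,1)$ is admissible for a nondegenerate design if and only if every affine $d$ with $\Phi_p(d)\in\bar{\mathcal C}$ satisfies $d(0)\ge0$.*

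**Lemma 2.** *Under (C1)–(C3), $\max_ik_i\to0$ a.co. Moreover, $\int h\,d\hat\mu\to\int h\,d\mu$ a.co. for every continuous $h$ with $|h(u)|\le C(1+|u|^2)$.*

**Lemma 3.** *In case (c) of Theorem 3, (C2) holds with $\mu=\mathcal N(0,I_J)$ for a suitable $\sigma$.*

## 5. Numerical Illustration

Formula (3) gives $2p^*(\mu)-1=W_{D+2}$ for the uniform kernel and $W_{D+4}$ for the quadratic kernel $1-r^2$. All the resulting levels in Table 1 are well below $0.95$.

**Table 1.** Limiting critical level with $D$ scores.

| Kernel | $D=1$ | $D=2$ | $D=3$ | $D=5$ | $D=10$ |
|---|---|---|---|---|---|
| Uniform | 0.833 | 0.795 | 0.767 | 0.729 | 0.677 |
| Quadratic | 0.767 | 0.745 | 0.729 | 0.703 | 0.665 |

A higher level requires a kernel that favors the edge of the window. For $D=1$ and $\mathcal E(r)=r^s$ on $[0,1]$, the limit exceeds $0.95$ only when $s>7$.

For an exact example, take two equally weighted observations at each of $-2,-1,0,1,2$. Proposition 1 gives $p^*=11/12$. Let all responses be zero except the two at the point $2$. Each fit in Table 2 can be checked in (1).

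**Table 2.** Exact fits for the ten-point design.

| Responses at $2$ | Level | Fitted line $\ell(u)$ | Estimate |
|---|---|---|---|
| $(1,-19)$ or $(-19,1)$ | 0.95 | $0$ | $0$ |
| $(-18,-18)$ | 0.95 | $(18-63u)/40$ | $9/20$ |
| $(1,-99)$ | 0.95 | $(20-70u)/47$ | $20/47$ |
| $(1,-99)$ | 0.99 | $0$ | $0$ |

The first two rows show two samples of estimated risk zero whose sum has positive estimated risk, although none of its responses is positive. The last two rows show crossing at the mean of the covariate, which is impossible for regression quantiles [11].

## 6. Concluding Remarks

Above level $1/2$, the local linear expectile estimator is coherent exactly up to a level determined by the design. That level can be computed before any response is seen. In the settings of Theorem 3 with a nonincreasing kernel, its limit never exceeds $5/6$, so the estimator does not inherit coherence at the levels used for tail risk.

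These results concern all response vectors, as the axioms of coherence do. They do not contradict the consistency of the estimator, and they do not say how often a violation occurs under a given model. Two further questions remain open: the behavior at $p=p^*(\mu)$, and the speed at which $p^*(\hat\mu)$ approaches $1/2$ for Gaussian curves.

## Appendix A

**Proof of Lemma 1.** Suppose that $F_p(v;\hat\mu)\in\mathcal C(\hat\mu)$. This cone is open, so $d(u)=v\cdot u-t$ satisfies $\Phi_p(d)\in\bar{\mathcal C}$ for small $t>0$, while $d(0)<0$.

Conversely, let $d(u)=v\cdot u-t$ with $t>0$ and $\Phi_p(d)\in\bar{\mathcal C}$. Since $\psi_p$ is strictly increasing, $F_p(v;\hat\mu)-\Phi_p(d)$ is a combination of all the $z_i$ with strictly positive coefficients. The $z_i$ span $\mathbb R^{J+1}$, so this combination is interior to $\bar{\mathcal C}$. Hence $F_p(v;\hat\mu)\in\mathcal C(\hat\mu)$. □

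**Proof of Theorem 1.** As in the unconditional case [3], we use the convexity of the score. For $p_0\in(0,1)$ and $\bar p=\max(p_0,1-p_0)$, the slopes of $\psi_{p_0}$ lie in $[1-\bar p,\bar p]$. Therefore

$$\psi_{p_0}(s+t)\le\psi_{p_0}(s)+\psi_{\bar p}(t). \tag{A1}$$

*Comparison.* Let $y\le y'$ and $p_1\le p_2$. Suppose that one of these two levels, say $p_0$, has $\bar p$ admissible. Let $\ell_1$ be the fit of $y$ at level $p_1$ and $\ell_2$ the fit of $y'$ at level $p_2$. Denote their residuals by $r_1,r_2$, and put $d=\ell_2-\ell_1$, so that $r_1\le r_2+d$.

The score increases with its argument and with its level. Whichever level $p_0$ is, (A1) thus gives

$$\psi_{p_1}(r_1)\le\psi_{p_2}(r_2)+\psi_{\bar p}(d)$$

coordinatewise. By (1),

$$\Phi_{\bar p}(d)=\Phi_{\bar p}(d)+\Phi_{p_2}(r_2)-\Phi_{p_1}(r_1)\in\bar{\mathcal C}.$$

Lemma 1 yields $d(0)\ge0$, that is, $T_{p_1}(y)\le T_{p_2}(y')$. Taking $p_1=p_2=p$ proves monotonicity under statement 4. Applying the comparison on both sides of a point of $[p_1,p_2]\cap[1-p^*,p^*]$ proves the ordering of levels.

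*Subadditivity.* Assume statement 4. Let $\ell,\ell',\ell''$ be the fits of $y,y',y+y'$, with residuals $r,r',r''$. For $d=\ell+\ell'-\ell''$ we have $r''=r+r'+d$. By (A1),

$$\psi_p(r'')\le\psi_p(r)+\psi_p(r')+\psi_p(d).$$

As before, $\Phi_p(d)\in\bar{\mathcal C}$, so $d(0)\ge0$. Thus 4 implies 1. The implications $1\Rightarrow2\Rightarrow3$ are immediate.

*Necessity.* Let $p>p^*$. Lemma 1 provides an affine $d$ with $d(0)<0$ and $\Phi_p(d)=\sum k_ic_iz_i$, where $c_i\ge0$. Put

$$y_i=\psi_p^{-1}\big(\psi_p(d(a_i))-c_i\big)-d(a_i)\le0.$$

Then $\Phi_p(y+d)=0$, so $T_p(y)=-d(0)>0$ and statement 3 fails.

*Replicated vertices.* Keep this $d$ and write $\Phi_p(d)=\sum_\zeta c_\zeta(1,\zeta)$, with $c_\zeta\ge0$ and $\zeta$ running over the vertices. At each vertex choose two sites $i,j$ and a number $s_\zeta\ge0$. Let $Y(\theta)$ have the entries

$$\frac{s_\zeta}{k_i\theta}\ \text{ at } i,\qquad-\frac{s_\zeta}{k_j(1-\theta)}\ \text{ at } j,$$

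and zeros elsewhere. Let $Y'(\theta)$ be the same vector with the roles of $i$ and $j$ exchanged. Both have fit $0$ at level $\theta$.

Take either $y=Y(p)+Y'(p)$ or $y=Y(p')$. In both cases,

$$k_i\psi_p(y_i+d(\zeta))+k_j\psi_p(y_j+d(\zeta))$$

is continuous in $s_\zeta$ and tends to $-\infty$. In the first case this follows from $p>q$, and in the second from $p/p'<q/(1-p')$. Choose $s_\zeta$ so that this expression lies $c_\zeta$ below its value at $s_\zeta=0$. Then $\Phi_p(y+d)=0$ and $T_p(y)>0$. The first choice of $y$ violates subadditivity, and the second violates $T_p\le T_{p'}$. □

**Proof of Proposition 1.** (a) The vector $F_p(1;\hat\mu)$ lies in $\mathcal C(\hat\mu)$ exactly when

$$\sum k_i\psi_p(a_i)(a_+-a_i)>0\quad\text{and}\quad\sum k_i\psi_p(a_i)(a_i-a_-)>0.$$

Since $\sum k_i\psi_p(a_i)a_i>0$, the first inequality forces $\sum k_i\psi_p(a_i)>0$ and so implies the second. The first inequality says that $2p-1$ exceeds the first ratio in the statement. The direction $v=-1$ gives the second ratio.

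(b) For $|v|=1$, symmetry gives

$$2F_p(v;\nu)=\Big((2p-1)\int|u_1|\,d\nu,\ \ v\int u_1^2\,d\nu\Big).$$

Both assertions follow from the definition of $\mathcal C(\nu)$. □

**Proof of Lemma 2.** By (C2), $\int h\,d\mu_{\mathbf n}\to\int h\,d\mu$. Let $\xi_i$ be $K_ih(a_i)\mathbf 1\{|a_i|\le\log^2\tilde n\}$, rounded towards zero to a multiple of $m/\log\tilde n$.

Consider the sum $(\tilde nm)^{-1}\sum K_ih(a_i)$. By (C2), the part removed by truncation has absolute expectation $O(e^{-c'\log^2\tilde n})$ for some $c'>0$. It is therefore negligible a.co. by Markov's inequality. Rounding changes the sum by at most $1/\log\tilde n$. So it suffices to show that

$$(\tilde nm)^{-1}\sum(\xi_i-\mathbb E\xi_i)\to0\quad\text{a.co.}$$

We have $|\xi_i|\le C\log^4\tilde n$ and $\mathbb E\xi_i^2\le Cm\log^8\tilde n$. By (C3), $\xi_i$ takes at most $\tilde n$ values when $\tilde n$ is large.

As in [14], we compare well-separated variables with independent ones. Split the sites into residue classes modulo $b=\lceil\tilde n^{3/\delta+\varepsilon/(2N)}\rceil$. By (C3) and $m\le1$, eventually $b\le\min_j n_j$. Each class then has at least $2^{-N}\tilde n/b^N\ge c\,\tilde n^{\varepsilon/2}/m$ sites.

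Order the sites of a class, and apply (C1) to each possible value of $\xi_i$. The joint law of $\xi_i$ and its predecessors is within $C\tilde nb^{-\delta}$, in total variation, of the product of their two laws. Replacing every class by independent variables therefore costs at most $C\tilde n^2b^{-\delta}$ in all. Bernstein's inequality in each class now gives, for fixed $\eta\in(0,1)$,

$$\mathbb P\Big(\Big|\sum(\xi_i-\mathbb E\xi_i)\Big|>\eta\tilde nm\Big)\le C\tilde n^{-1-\varepsilon\delta/(2N)}+2\tilde n\exp\Big(-\frac{c\,\eta^2\tilde n^{\varepsilon/2}}{\log^8\tilde n}\Big).$$

This is summable over $\mathbf n$. The case $h=1$ gives $\sum K_i/(\tilde nm)\to1$ a.co., and both assertions follow. □

**Proof of Theorem 2.** All limits below are almost complete. By Lemma 2, $\sum k_iz_iz_i^\top$ converges to a positive definite matrix. In particular, the design is nondegenerate. The slopes of $\psi_p$ are at least $q$, so for all $y$ and all affine $\ell$,

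$$|T_p(y)-\ell(0)|\le\frac{|\Phi_p(y-\ell)|}{q\,\lambda_{\min}\big(\sum k_iz_iz_i^\top\big)}. \tag{A2}$$

(a) Since $p$ is not admissible for $\mu$, there is $d(u)=v\cdot u-t$ with $t>0$ such that

$$G=\int\psi_p(d(u))(1,u)\,\mu(du)\in\mathcal C(\mu).$$

The vector $G$ is interior to the cone generated by finitely many vectors $(1,b_j)$, with distinct $b_j$ in the support of $\mu$. It stays in that cone when each $b_j$ moves within a small ball, and these balls can be taken disjoint.

By Lemma 2, each ball contains at least two design points. Choose disjoint sets of sites $I,I'$, each with one point in every ball. There are nonnegative vectors $A$ and $A'$, supported on $I$ and $I'$ respectively, with

$$\sum k_iA_iz_i=\sum k_iA'_iz_i=G.$$

Let $y$ be any vector supported on $I\cup I'$ with $\Phi_p(y)=-G$. The difference

$$\psi_p(y_i+d(a_i))-\psi_p(y_i)-\psi_p(d(a_i))$$

vanishes off $I\cup I'$ and is at most $2|d(a_i)|$ in absolute value on it. Hence, uniformly in such $y$,

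$$\Phi_p(y+d)=-G+\Phi_p(d)+O(\max_i k_i)\to0.$$

By (A2), $T_p(y)\to t>0$. We apply this three times.

- The vector $y=-A/q$ is nonpositive, so monotonicity fails.
- With $c=p/(2(2p-1))$, the vectors $c(A/p-A'/q)$ and $c(A'/p-A/q)$ both have fit $0$. Their sum $y$ satisfies $\Phi_p(y)=-G$, so subadditivity fails.
- With $q'=1-p'$, the vector $y=(q'A-p'A')/(p'-p)$ has fit $0$ at level $p'$ and satisfies $\Phi_p(y)=-G$. Hence $T_p(y)>0=T_{p'}(y)$.

(b) Since $\mu$ charges no hyperplane, the integral in (2) belongs to the open cone $\mathcal C(\mu)$ for every $v\ne0$. Suppose that $F_p(v;\mu)$ lay in the closure of this cone for some $v\neq0$. By (2), no level above $p$ would be admissible, contrary to $p<p^*(\mu)$. So the compact set $\{F_p(v;\mu):|v|=1\}$ is at positive distance from the closed cone.

The map $v\mapsto F_p(v;\hat\mu)$ has Lipschitz constant at most $\int|u|(1+|u|)\,d\hat\mu$. Lemma 2 and a finite net therefore give $F_p(v;\hat\mu)\to F_p(v;\mu)$ uniformly on the unit sphere. By (C4), $\mathcal C(\hat\mu)\subset\mathcal C(\mu)$. Thus $p$ is admissible for $\hat\mu$, and Theorem 1 applies.

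The convergence of $p^*(\hat\mu)$ follows from (a), (b) and Theorem 1. □

**Proof of Lemma 3.** We use three facts about log-concavity.

- Marginals of log-concave functions are log-concave [15].
- If $R>0$ has density $r^{D-1}g(r)$ with $g$ log-concave, then $\operatorname{Var}R\le(\mathbb ER)^2/D$ [16].
- A centered log-concave variable $Z$ of variance one satisfies $\mathbb Ee^{c|Z|}\le C$, with universal constants $c,C>0$ [17].

Fix $D\ge J$. Under the probability $K_i\,d\mathbb P/m$, the first $D$ coordinates of $X_i-x$ have density proportional to $\gamma_D(u)g_D(|u|)$. Here $\gamma_D$ is their original Gaussian density and

$$g_D(r)=\mathbb E\,\mathcal E\Big(\sqrt{r^2+S_D^2}\,/\lambda\Big),$$

where $S_D$ is the norm of the remaining coordinates, which are independent of the first $D$. The function $u\mapsto g_D(|u|)$ is log-concave. To see this, apply the first fact to finite truncations of $S_D$ and pass to the limit, using that $S_D$ has no atoms.

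This function vanishes for $|u|>\lambda$, and $\gamma_D$ is continuous and positive at $0$. As $\lambda\to0$, the density above is therefore $1+o(1)$ times, uniformly, the rotation invariant log-concave density proportional to $g_D(|u|)$.

Let $\sigma^2$ be the second moment of the first coordinate under $K_i\,d\mathbb P/m$. It does not depend on $D$. The third fact, with $D=J$, gives the moment bound in (C2).

Write the rotation invariant vector as $RU$, with $U$ uniform on the unit sphere and independent of $R$. Then $\mathbb ER^2=D\sigma^2(1+o(1))$. By the second fact, $R/(\sigma\sqrt D)$ is within $O(D^{-1/2})+o(1)$ of $1$ in $L^2$. Also, $\sqrt D\,(U_1,\dots,U_J)$ converges in law to $\mathcal N(0,I_J)$ as $D\to\infty$. Since $\mu_{\mathbf n}$ does not depend on $D$, letting $\lambda\to0$ and then $D\to\infty$ proves the lemma. □

**Proof of Theorem 3.** (a) Take $\sigma=\lambda$. By a change of variables, $\mu_{\mathbf n}$ converges to the law of the first $J$ coordinates under the density proportional to $\mathcal E(|u|)$ on $\mathbb R^D$. All these measures are carried by the unit ball, so (C2) and (C4) hold.

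For $U$ uniform on the unit sphere of $\mathbb R^D$, $\mathbb EU_1^2/\mathbb E|U_1|=W_D$. Proposition 1(b) and polar coordinates give (3).

If $\mathcal E$ is nonincreasing, then $r$ and $\mathcal E(r)$ have nonpositive covariance under the density $(D+1)r^D$ on $[0,1]$. The ratio in (3) is then at most $(D+1)/(D+2)$. Finally,

$$W_D\,\frac{D+1}{D+2}=W_{D+2}\le W_3=\frac23 .$$

(b) Take $\sigma=\lambda$. Regular variation shows that $\mu$ has density proportional to $u^{\tau-1}\mathcal E(u)$ on $[0,1]$. The supports of the $\mu_{\mathbf n}$ are uniformly bounded, so (C2) holds. The vector $F_p(1;\mu)=p\int u\,(1,u)\,\mu(du)$ lies in $\mathcal C(\mu)$ for every $p$. Hence no level is admissible.

(c) Combine Lemma 3 with Proposition 1(b).

In all three cases, Theorem 2 gives the convergence. □

**Proof of Theorem 4.** Put $\gamma=p/q$, so that $\gamma\sim(1-p)^{-1}$ as $p\to1$. For weights $w_i\in[1,\gamma]$, define

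$$S=\sum k_iw_i,\qquad \bar a=\frac1S\sum k_iw_ia_i,\qquad V=\sum k_iw_i(a_i-\bar a)^2.$$

The least squares intercept of a vector $h$ with weights $k_iw_i$ is $\sum g_ih_i$, where

$$g_i=k_iw_i\Big(\frac1S-\frac{\bar a(a_i-\bar a)}V\Big).$$

Since $\sum k_iw_i(a_i-\bar a)=0$,

$$Q(w)-1\le\sum g_i^-\le Q(w),\qquad Q(w):=\frac{|\bar a|\sum k_iw_i|a_i-\bar a|}{2V}. \tag{A3}$$

*Upper bound.* Subtract the equations (1) for $y+h$ and for $y$. The difference quotients of $\psi_p$ lie in $[q,p]$. So the difference of the two fits is a weighted least squares fit of $h$, with some $w_i\in[1,\gamma]$. Therefore $\Delta_p\le\sup_wQ(w)$.

Fix $\eta>0$ and put

$$B=2(1+\eta)c_f\gamma^{1/3},\qquad \chi_c(u)=|c|\,|u-c|-B(u-c)^2.$$

The inequality $Q(w)\le B/2$ is equivalent to $\sum k_iw_i\chi_{\bar a}(a_i)\le0$. It therefore holds for all $w$ if

$$\int(\chi_c+\gamma\chi_c^+)\,d\hat\mu\le0\quad\text{for every }c\in[-1,1]. \tag{A4}$$

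The function $\chi_c^+$ is supported within $1/B$ of $c$, and its Lebesgue integral is $|c|^3/(3B^2)$. By the continuity of $f$ and the definition of $c_f$, as $p\to1$,

$$\int(\chi_c+\gamma\chi_c^+)\,d\mu\le2-B(m_2+c^2)\big(1-(1+\eta)^{-3}\big)+o(B)$$

uniformly in $c$. For $p$ close to $1$, the right side is negative, uniformly in $c$. For such a fixed $p$, Lemma 2 and a finite net in $c$ give (A4) a.co. Hence $\Delta_p\le(1+\eta)c_f\gamma^{1/3}$ a.co.

*Lower bound.* Fix $c\in(0,1)$, and put

$$s=m_2+c^2,\qquad t=\Big(\frac{3s}{\gamma f(c)}\Big)^{1/3}.$$

Take $w_i=\gamma$ if $|a_i-c|\le t$, and $w_i=1$ otherwise. For $p$ close to $1$, there are a.co. design points $a_l<a_j<a_r$ to the left of, inside, and to the right of this interval. The vectors $-z_l,z_j,-z_r$ positively span $\mathbb R^2$.

Start from responses equal to $1$ inside the interval and $-1$ outside it. By increasing the absolute values at these three sites, we obtain $y$ with the same signs and $\Phi_p(y)=0$.

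For large $M$ and any $h$ with entries in $[0,1]$, the weighted least squares residuals of $My+h$ with weights $k_iw_i$ have the signs of $y$. That fit therefore solves (1), and $T_p(My+h)=\sum g_ih_i$. Taking $h_i=\mathbf 1\{g_i<0\}$ and using (A3), we obtain $\Delta_p\ge Q(w)-1$.

By Lemma 2, $Q(w)$ converges a.co. to the same expression computed under $\mu$. The indicator of the interval causes no difficulty, because $\mu$ has a density. Under $\mu$, as $p\to1$,

$$\bar a=c+o(t),\qquad \int w\,|u-\bar a|\,d\mu\sim\gamma f(c)t^2=\frac{3s}{t},\qquad V\to2s+s=3s.$$

The limit of $Q(w)$ is thus asymptotic to

$$\frac{c}{2t}=\frac c2\Big(\frac{\gamma f(c)}{3s}\Big)^{1/3}.$$

Choosing $c$ close to a maximizer in the definition of $c_f$ completes the proof. For $f=1/2$, the maximum is attained at $c=1$, which gives $c_f=1/4$. □
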